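# Undecidability of Convergence for Synchronous TD(0) on Arbitrary Finite Sets of Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

For one finite set of transitions, convergence of synchronous TD(0) with linear function approximation is settled by a spectral criterion (Merke & Schoknecht, 2004). We ask which features make the algorithm converge on *every* finite set of transitions, where transitions may repeat and the step size may depend on the set. From any integer polynomial we compute an invertible feature matrix and a discount factor for which this holds if and only if the polynomial has no rational zero. By the recent negative solution of Hilbert's tenth problem over the rationals, the question is undecidable. By the recent Diophantine definition of the integers in the rationals, it is as hard as the halting problem for a fixed number of states and features and for every sufficiently small positive rational discount factor. If only the transitions of Baird's star problem are admitted, the same holds for every rational discount factor in $(0,1)$. The size of the smallest counterexample then has no computable bound, whereas for two features two transitions always suffice.

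## 1. Introduction

A central task in reinforcement learning (RL) is policy evaluation. An agent observes transitions between states, together with rewards, and has to estimate the discounted future reward of every state. The basic method is TD(0) (Sutton, 1988). With a table of values it converges regardless of the frequencies with which the states are updated. With linear function approximation it converges under the stationary distribution of the evaluated policy (Tsitsiklis & Van Roy, 1997), but other distributions can make it diverge (Baird, 1995).

The designer of a learning system chooses the features and the update rule, but often has no control over the data. This motivates the study of convergence for *arbitrary* transitions. Schoknecht and Merke (2003) wrote a class of synchronous RL algorithms as inhomogeneous matrix iterations. Merke and Schoknecht (2004) gave a necessary and sufficient condition for such an iteration to converge. With it they found two transitions on which the uniform RL algorithm diverges. Their condition tests one data set at a time, so it does not tell us whether a method converges on all of them.

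Later work has addressed parts of this question. Hutter et al. (2019) relate uniqueness of the solution to the shape of the representable value functions. Ghosh and Bellemare (2020) construct stable representations from a given transition matrix. Wu et al. (2025) characterise convergence for a given sampling distribution without assuming independent features. None of these results determines the features for which TD(0) converges on every finite data set.

In this paper we show that no algorithm can determine them. Our main theorem translates a polynomial equation into a feature matrix and a small discount factor. A divergent data set exists exactly when the equation has a rational solution. The data may connect any state to any other state, any number of times. The feature matrix is invertible, so approximation error plays no part. The proof uses only classical results.

Undecidability then follows from the negative solution of Hilbert's tenth problem over $\mathbb Q$ (OpenAI, 2026). The Diophantine definition of $\mathbb Z$ in $\mathbb Q$ (Bhargava & Burungale, 2026; Sun, 2026) lets us fix the dimension and any sufficiently small rational discount factor. On the star problem of Baird (1995), every rational discount factor in $(0,1)$ is allowed. These number-theoretic results are recent preprints, and we use them only in section 3.

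The closest undecidability result known to us concerns boundedness of all products of given matrices (Blondel & Tsitsiklis, 2000). There the difficulty lies in the order of the factors. Here each data set yields a single time-invariant iteration, and the difficulty lies in the integer multiplicities of its transitions. With real weights in place of multiplicities, the question is a relative of D-stability (Arrow & McManus, 1958) and is decidable.

## 2. Convergence Results

We consider the iteration

$$w(k+1)=w(k)+\alpha\,(Aw(k)+b) \tag{1}$$

with a real square matrix $A$. We write $\texttt{Stable}(A,b)$ if there is an $\alpha>0$ for which (1) converges for every $w(0)$. The limit may depend on $w(0)$. Kernel and range are denoted by $\operatorname{Ker}$ and $\operatorname{Ran}$.

**Proposition 1** *$\texttt{Stable}(A,b)$ holds if and only if*

- *(C1) every nonzero eigenvalue of $A$ has negative real part,*
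- *(C2) $\operatorname{Ker}A\cap\operatorname{Ran}A=\{0\}$, and*
- *(C3) $b\in\operatorname{Ran}A$.*

*In this case every sufficiently small $\alpha>0$ gives convergence.*

**Proof:** We apply theorem 1 of (Merke & Schoknecht, 2004) to $I+\alpha A$ and $\alpha b$. It states that (1) converges for all $w(0)$ exactly when (C2) and (C3) hold and $|1+\alpha\lambda|<1$ for all nonzero eigenvalues $\lambda$ of $A$. The last condition implies (C1), and (C1) implies it for small $\alpha$. ♢

Let $S$ be a finite set of states. Let $\Phi$ be the matrix whose rows are the feature vectors $\varphi(s)^\top$, and let $\gamma\in(0,1)$ be the discount factor. A *data set* $T$ is a finite list of transitions $(x_l,z_l,\rho_l)\in S\times S\times\mathbb R$, with repetitions allowed. Synchronous TD(0) is iteration (1) with

$$A_T=\sum_l\varphi(x_l)\big(\gamma\varphi(z_l)-\varphi(x_l)\big)^\top,\qquad b_T=\sum_l\rho_l\,\varphi(x_l). \tag{2}$$

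We distinguish one state $o$, the *centre*. A *star data set* is one in which all transitions end in $o$. The two properties of interest are

$$\begin{aligned}
\texttt{All}(\Phi,\gamma)&:\Longleftrightarrow\texttt{Stable}(A_T,b_T)\text{ for every data set }T,\\
\texttt{Star}(\Phi,\gamma)&:\Longleftrightarrow\texttt{Stable}(A_T,b_T)\text{ for every star data set }T.
\end{aligned}$$

**Theorem 1** *From integers $m,d\ge1$ one can compute an integer $N$ and a rational $\gamma_0\in(0,1)$ with the following property. From every $g\in\mathbb Z[y_1,\dots,y_m]$ of degree at most $d$ and every rational $\gamma\in(0,\gamma_0)$, one can compute a nonsingular $\Phi\in\mathbb Z^{N\times N}$ such that*

$$\texttt{All}(\Phi,\gamma)\iff\texttt{Star}(\Phi,\gamma)\iff g\text{ has no zero in }\mathbb Q^m .$$

*If $g$ has a rational zero, there is a star data set on which TD(0) diverges exponentially for every $\alpha>0$ and almost every $w(0)$.*

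The proof starts from a geometric condition that every unstable mode must satisfy, whatever the data. We then rewrite $g=0$ as a linear system for points on the unit circle. Finally, we construct features for which only solutions of this system meet the geometric condition. To compute constants we use the decidability of the first-order theory of the real numbers (Tarski, 1951).

### 2.1. Critical Pairs

Let $\mathcal Q=\{z\in\mathbb C:\operatorname{Re}z\ge0,\ \operatorname{Im}z\ge0\}$, and let $G$ be a real symmetric positive definite matrix indexed by $S$. A pair $v,t\in\mathbb C^S$ with $v\ne0$ is *critical* if every $t_s$ lies in the convex hull of the entries of $v$, and $c=G^{-1}v$ satisfies

$$c_s\,\overline{(\gamma t_s-v_s)}\in\mathcal Q\qquad\text{for all }s\in S. \tag{3}$$

Nonzero complex multiples of a critical pair are critical.

**Lemma 1** *Let $\Phi$ be invertible and $G=\Phi\Phi^\top$. Let $T$ be a data set in which $\mu_s$ transitions start in $s$. Then (C3) holds. If $\texttt{Stable}(A_T,b_T)$ fails, there is a critical pair for which either all products in (3) vanish, or there is a $\lambda\neq0$ with*

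$$\lambda c_s=\mu_s(\gamma t_s-v_s)\qquad\text{for all }s. \tag{4}$$

**Proof:** Let $D=\operatorname{diag}(\mu)$. Let $P$ be the empirical transition matrix, with arbitrary stochastic rows where $\mu_s=0$. Then

$$\Phi A_T\Phi^{-1}=GD(\gamma P-I). \tag{5}$$

As $\gamma P-I$ is invertible, this matrix has range $\operatorname{Ran}(GD)$, which contains $\Phi b_T$. This proves (C3).

If (C1) fails, (5) has an eigenvector $v$ with eigenvalue $\lambda\ne0$ and $\operatorname{Re}\lambda\ge0$. After conjugation we may assume $\operatorname{Im}\lambda\le0$. With $t=Pv$ we obtain (4). The products in (3) are $\mu_s|\gamma t_s-v_s|^2/\lambda\in\mathcal Q$.

If (C2) fails, take $v\neq0$ in both the kernel and the range of (5), and put $t=Pv$. Then $c_s=0$ where $\mu_s=0$, and $\gamma t_s=v_s$ where $\mu_s>0$. ♢

### 2.2. Linear Equations on the Unit Circle

For a real matrix $E$ with $n$ columns we define

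$$Z(E)=\{\zeta\in\mathbb C^n:\ E\zeta=0,\ \zeta_1=i,\ |\zeta_k|=1\text{ and }\operatorname{Im}\zeta_k\ge0\text{ for all }k\}.$$

We call $E$ *admissible* if the absolute row sums of $E^\top E$ are at most $1/5$ and all coordinates of all points of $Z(E)$ have strictly positive imaginary part.

**Lemma 2** *From $m,d$ one can compute $n$ and a compact rational polytope $\mathcal E$ of admissible matrices with $n$ columns. From each $g$ as in theorem 1 one can compute a rational $E\in\mathcal E$ such that $g$ has a rational zero if and only if $Z(E)$ meets $\mathbb Q(i)^n$.*

Step 1 of the proof uses a homogenisation due to R. M. Robinson (see Smoryński, 1991). Step 2 is an algebraic form of the reversor linkage of Kempe (1876); see also (Kapovich & Millson, 2002). We give the details because we must preserve rational points and exclude degenerate positions.

**Proof:** *Step 1: reduction to the unit sphere.* Consider the following three forms in $m+7$ variables:

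$$y_0^d\,g(y_1/y_0,\dots,y_m/y_0),\qquad p_1^2-2p_2^2-y_0^2,\qquad p_1^2-\sum_{k=1}^m y_k^2-\sum_{k=1}^4z_k^2 .$$

In a common rational zero with $y_0=0$, the irrationality of $\sqrt2$ gives $p_1=p_2=0$, and then all variables vanish. So a nontrivial common rational zero yields a rational zero of $g$. Conversely, a rational zero of $g$ extends to a common zero with $y_0=1$. For this we take a large solution of Pell's equation $p_1^2-2p_2^2=1$ and apply the four-square theorem.

Let $x$ be a square matrix of $\nu=(m+7)^2$ variables. Let $f_1(x)$ be the sum of the squares of the three forms, taken over all columns of $x$. Let $f_0(x)=\sum_{k=1}^\nu x_k^2-1$. A common zero of $f_0$ and $f_1$ has a nonzero column, which is a zero of the forms. A nontrivial zero $y$ of the forms gives the common zero $x=yy^\top/y^\top y$. Hence $g$ has a rational zero if and only if $f_0$ and $f_1$ have a common one. All monomials of $f_0$ and $f_1$ have even degree, at most $d'=2\max(d,2)$.

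*Step 2: geometric means.* From now on all unknowns range over the closed upper unit semicircle. Put

$$\beta=\tfrac45,\qquad\omega=\tfrac{4+3i}5,\qquad\psi(z)=\frac{\beta z-1}{z-\beta}.$$

The map $\psi$ is an involution of the unit circle that fixes $\omega$ and $\bar\omega$. Let $\texttt{Mean}(a,b,c)$ denote the following two equations, in which $a',b',c'$ are new unknowns:

$$a+b'=\beta(b+a'),\qquad b+c'=\beta(c+b').$$

We claim that they are equivalent to

$$ac=b^2,\qquad(a',b',c')=\psi(b/a)\,(a,b,c). \tag{6}$$

For unit numbers, $a+b'=ab'\,\overline{(a+b')}$. If the two sides of the first equation are nonzero, this gives $ab'=ba'$. If they vanish, all four numbers are real and $ab'=-1=ba'$. In the same way $bc'=cb'$. Thus $a'/a=b'/b=c'/c=:z$. After division by $a$ and $b$, respectively, the equations say that $b/a=\psi(z)=c/b$. This is (6). The converse follows by substitution.

*Step 3: monomials.* For each multi-index $J\in\{0,\dots,d'\}^\nu$ we introduce unknowns $\xi_J,\xi_J^+,\xi_J^-$ and the equation $\xi_J^++\xi_J^-=2\beta\xi_J$. The unknown $\xi_0$ is the first coordinate, so $\xi_0=i$. The equation means $\{\xi_J^+,\xi_J^-\}=\{\omega\xi_J,\bar\omega\xi_J\}$. Since these points lie on the upper semicircle,

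$$|\arg(\xi_J/i)|\le\pi/2-\arg\omega<\pi/3. \tag{7}$$

For each $J$ of total degree at least two, we fix a decomposition $J=J_1+J_2$ into nonzero multi-indices. With $r_0=\xi_0^-$ and new unknowns $r_1,r_2,r_3$, we impose

$$\texttt{Mean}(r_0,\xi_{J_1},r_1),\quad\texttt{Mean}(r_1,\xi_0,r_2),\quad\texttt{Mean}(r_2,\xi_{J_2},r_3),\quad\texttt{Mean}(r_3,\xi_J,r_0).$$

By (6), $(\xi_{J_1}\xi_{J_2})^2=r_0r_1r_2r_3=(\xi_0\xi_J)^2$. By (7) it follows that $\xi_{J_1}\xi_{J_2}=\xi_0\xi_J$. Therefore $\xi_J=i\theta^J$ for unit numbers $\theta_1,\dots,\theta_\nu\ne-1$.

Once the order of each pair $\xi_J^\pm$ is chosen, every unknown is a rational function of $\theta$. These functions have coefficients in $\mathbb Q(i)$. On the torus $|\theta_k|=1$ they have no poles, have modulus one, and satisfy all equations introduced so far. At $\theta=(1,\dots,1)$ their values lie in $\{i\omega^l:|l|\le2\}$, so their imaginary parts are at least $7/25$. We can therefore compute an integer $K\ge1$ such that all imaginary parts are positive whenever $|\theta_k-1|\le2/K$ for all $k$.

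*Step 4: the two polynomials.* We parametrise $\theta_k=(K+ix_k)/(K-ix_k)$ with real $x_k$, so that $x_k=-iK(\theta_k-1)/(\theta_k+1)$. For $f\in\{f_0,f_1\}$ we write

$$f(x)\prod_k(1+\theta_k)^{d'}=\sum_J f^J\theta^J .$$

The coefficients $f^J$ are rational because all monomials of $f$ have even degree. The linear equation $\sum_Jf^J\xi_J=0$ is equivalent to $f(x)=0$. We append this equation for $f_0$ and, as the last row, for $f_1$. This defines $E$.

The row for $f_0$ forces $|x_k|\le1$ and hence $|\theta_k-1|\le2/K$. So all points of $Z(E)$ have positive imaginary parts, whatever the last row is. Every point of $Z(E)$ gives a common real zero $x$ of $f_0$ and $f_1$, and every such zero extends to a point of $Z(E)$. The point lies in $\mathbb Q(i)^n$ exactly when $x$ is rational.

If $E$ has $R$ rows, we scale each by a positive rational to $\ell_1$-norm at most $1/(3R)$. This gives the bound on $E^\top E$. Only the last row depends on $g$. We obtain $\mathcal E$ by letting it range over the $\ell_1$-ball of radius $1/(3R)$. ♢

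### 2.3. The Feature Matrix

Let $E\in\mathcal E$ and $M=I-E^\top E$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for a vector of ones. The eigenvalues of $M$ lie in $[4/5,1]$. Thus $\|M\zeta\|\le\|\zeta\|$, with equality exactly when $E\zeta=0$, and then $M\zeta=\zeta$.

We define $L\in\mathbb R^{(n+1)\times n}$ and $h\in\mathbb R^{n+1}$ by

$$L\zeta+\tau h=\Big(\tfrac35(M\zeta)_1-\tfrac45\tau,\ \ \tfrac45(M\zeta)_1+\tfrac35\tau,\ \ (M\zeta)_2,\dots,(M\zeta)_n\Big)^\top .$$

Then $\|L\zeta+\tau h\|^2=|\tau|^2+\|M\zeta\|^2$. The entries of $M\mathbf1$ are at least $4/5$, so those of $L\mathbf 1-h$ are positive. We shall also use two facts that follow directly from the definition.

- **(F1)** Suppose that $E\zeta=0$, that all $\zeta_k$ lie on the closed upper unit semicircle, and that all entries of $L\zeta+h$ have modulus one. Then $|\tfrac45\zeta_1+\tfrac35|=1$ gives $\zeta_1=i$, so $\zeta\in Z(E)$.
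- **(F2)** If $\zeta\in Z(E)$, then all entries of $\zeta$ and of $L\zeta+h$ lie on the open upper unit semicircle.

The state space consists of a set $S_1=\{1,\dots,n\}$, a set $S_2$ of $n+1$ states, the centre $o$, and a set $S_3$ of $6n+6$ padding states. Thus $N=8n+8$. A vector $y$ indexed by $S_1\cup S_2$ is written in blocks as $(y',y'')$. We index $\zeta$ by $S_1$, and vectors of length $n+1$ by $S_2$.

Put $q=2\cdot\mathbf 1+\gamma(\mathbf 1+L\mathbf 1+h)$. We define the following linear functions of $(\tau,y)\in\mathbb C\times\mathbb C^{S_1\cup S_2}$:

$$\begin{aligned}
\zeta&=\tau\mathbf 1-y', & \ell&=L\zeta+\tau h, & \Delta&=-\tau\mathbf 1-\ell-y'',\\
u'&=\tau\mathbf 1+\zeta-\gamma L^\top\Delta, & u''&=\tau\mathbf 1-\ell+(1+\gamma)\Delta, & \delta&=q^\top\Delta .
\end{aligned}\tag{8}$$

They are chosen to have two properties, an exact identity and a symmetry.

For the identity, let $\langle a,b\rangle=\operatorname{Re}\sum_sa_s\bar b_s$. For $\tau=1$ we have

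$$\begin{aligned}
\langle u',y'\rangle&=n-\|\zeta\|^2-\gamma\langle\Delta,L\mathbf 1-L\zeta\rangle,\\
\langle u'',y''\rangle&=\|\ell\|^2-\|\mathbf 1+\Delta\|^2-\gamma\langle\Delta,\mathbf 1+\Delta+L\zeta+h\rangle .
\end{aligned}$$

Adding these and using $\|\ell\|^2=1+\|M\zeta\|^2$ gives

$$\langle u,y\rangle=-\big(\|\zeta\|^2-\|M\zeta\|^2\big)-(1+\gamma)\|\Delta\|^2-\operatorname{Re}\delta. \tag{9}$$

If $\tau=1$ and $\Delta=0$, the individual products are

$$u_s\bar y_s=\begin{cases}1-|\zeta_s|^2+2i\operatorname{Im}\zeta_s,&s\in S_1,\\ |\ell_s|^2-1+2i\operatorname{Im}\ell_s,&s\in S_2.\end{cases}\tag{10}$$

For the symmetry, note that $\tau=0$ gives $u=-Hy$ with

$$H=\begin{pmatrix}I+\gamma L^\top L&-\gamma L^\top\\-(2+\gamma)L&(1+\gamma)I\end{pmatrix}.$$

Let $\sigma=\gamma/(2+\gamma)$ and $\Sigma=\operatorname{diag}(I,\sigma I)$. For $\gamma>0$ the matrix $\Sigma H$ is symmetric. It is positive definite, since the Schur complement of its lower right block is $I-\frac{\gamma}{1+\gamma}M^2$.

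The matrix $H$ is also invertible at $\gamma=0$. So for $\gamma\ge0$ there is a unique real vector $e$, continuous in $(\gamma,E)$, such that $u=H(\tau e-y)$. Let $-\kappa$ be the value of $\delta$ at $(\tau,y)=(1,e)$. At $\gamma=0$, solving $u=0$ gives

$$e'=2\cdot\mathbf 1,\qquad e''=2(L\mathbf 1-h),\qquad\kappa=2\cdot\mathbf 1^\top(L\mathbf 1-h+\mathbf 1).$$

By compactness of $\mathcal E$, the number $\kappa$ and all $e_s$ are positive for small $\gamma$, uniformly in $E$. We consider only such $\gamma$.

To a value vector $v\in\mathbb C^S$ we now attach the quantities (8) by putting

$$\tau=\gamma v_o,\qquad y_s=e_s(\tau-v_s)\quad(s\in S_1\cup S_2). \tag{11}$$

With $\hat v_s=e_sv_s$ we have $u=H\hat v$ and $\delta=q^\top(\hat v''-L\hat v')-\kappa\gamma v_o$. For $\gamma>0$ the real quadratic form

$$\hat v^\top\Sigma H\hat v+\sigma\gamma\,\delta^2$$

in the coordinates $S_1\cup S_2\cup\{o\}$ is positive definite. Let $G_0$ be the inverse of its matrix. Let $G$ be the direct sum of $G_0$ and a positive diagonal matrix on $S_3$. Differentiating the form shows that $c=G^{-1}v$ is given by

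$$c_s=e_s\Sigma_{ss}\tilde u_s\quad(s\in S_1\cup S_2),\qquad c_o=-\sigma\gamma^2\kappa\,\delta, \tag{12}$$

where

$$\tilde u=u+\gamma\delta p,\qquad p=(-\sigma L^\top q,\ q).$$

On $S_3$, $c_s$ is a positive multiple of $v_s$. The choice of the diagonal block therefore does not affect which pairs are critical.

If $E$ and $\gamma$ are rational, then so are $e$ and $G_0$. Symmetric Gaussian elimination and the four-square theorem give $G_0=\Psi\Psi^\top$ with a rational matrix $\Psi$ of size $(2n+2)\times(8n+8)$. As rows for $S_3$ we append a rational orthogonal basis of $\operatorname{Ker}\Psi$. The result is an invertible matrix $\Phi$ whose Gram matrix $\Phi\Phi^\top$ has the form $G$.

### 2.4. Proof of the Main Theorem

The next lemma controls all data sets at once, including those with transitions that do not end in the centre.

**Lemma 3** *There is a computable rational $\gamma_0\in(0,1)$, depending only on $\mathcal E$, such that the following holds for $0<\gamma<\gamma_0$ and $E\in\mathcal E$. Every critical pair of $G$ has $\tau\ne0$. When scaled to $\tau=1$, it satisfies*

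$$\Delta=0,\qquad\zeta\in Z(E),\qquad\gamma t_s=1\quad(s\in S_1\cup S_2). \tag{13}$$

**Proof:** Suppose that there is a sequence of counterexamples with $\gamma\to0$. We omit the sequence index. We scale each pair so that $\tau\ge0$ and $\max(\tau,\max_{s\ne o}|v_s|)=1$. For every $s\in S$ we can write

$$\gamma t_s=\pi_s\tau+(1-\pi_s)\gamma r_s,$$

where $\pi_s\in[0,1]$ and $r_s$ is a convex combination of the values outside the centre. In particular $r_s$ is bounded.

By (12), condition (3) reads

$$\tilde u_s\overline{(\gamma t_s-v_s)}\in\mathcal Q\ \ (s\in S_1\cup S_2),\qquad v_s\overline{(\gamma t_s-v_s)}\in\mathcal Q\ \ (s\in S_3),\qquad\delta\bar\vartheta\in\mathcal Q, \tag{14}$$

where

$$\vartheta=\gamma(v_o-\gamma t_o)=(1-\gamma\pi_o)\tau-\gamma^2(1-\pi_o)r_o .$$

We pass to a subsequence along which $E$, $\tau$, all $\pi_s$, and all $v_s$ with $s\ne o$ converge. Since $\mathcal Q$ is closed, (14) holds in the limit. There $\tilde u=u$ and $\vartheta=\tau$, and $\gamma t_s$ is replaced by $\pi_s\tau$.

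*Step 1: the limit of $\tau$ is positive.* In the limit, $u'=\hat v'$ and $u''=\hat v''-2L\hat v'$. Suppose that $\tau=0$ there. Then (14) gives $-|v_s|^2\in\mathcal Q$ for $s\in S_1\cup S_3$, so these values vanish. It follows that $u''=\hat v''$, and the same argument applies to $S_2$. This contradicts the scaling. We may therefore rescale the sequence to $\tau=1$ without losing convergence.

*Step 2: the limit solves the circle system.* All quantities in this step are limits. For $s\in S_1$ we have $u_s=2v_s=1+\zeta_s$. Condition (14) gives

$$|v_s|^2\le\pi_s\operatorname{Re}v_s,\qquad\pi_s\operatorname{Im}v_s\ge0 .$$

If $\pi_s=0$, then $v_s=0$. So in all cases $|\zeta_s|\le1$ and $\operatorname{Im}\zeta_s\ge0$.

For $s\in S_2$ put $a_s=e_s(1-\pi_s)/2\ge0$. Then

$$u_s=(1+\Delta_s+a_s)-(\ell_s+a_s),\qquad e_s(\pi_s-v_s)=-(1+\Delta_s+a_s)-(\ell_s+a_s).$$

The real part of (14) gives the middle inequality in

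$$1+\operatorname{Re}\Delta_s+a_s\le|1+\Delta_s+a_s|\le|\ell_s+a_s|\le|\ell_s|+a_s. \tag{15}$$

The condition at the centre gives $\operatorname{Re}\delta\ge0$, where $\delta=2\sum_s\Delta_s$. Summing (15) and applying the Cauchy–Schwarz inequality, we obtain

$$n+1\le\sum_{s\in S_2}(1+\operatorname{Re}\Delta_s)\le\sum_{s\in S_2}|\ell_s|\le\sqrt{(n+1)(1+\|M\zeta\|^2)}\le n+1 .$$

Equality holds throughout. Hence $E\zeta=0$, and all entries of $\zeta$ and $\ell$ have modulus one. Equality in (15) then gives $\Delta=0$. By (F1), $\zeta\in Z(E)$.

The limiting matrix $E$ belongs to $\mathcal E$, so (F2) applies. Since $u=(\mathbf 1+\zeta,\ \mathbf 1-\ell)$, we conclude that

$$\operatorname{Re}u_s>0\quad(s\in S_1\cup S_2),\qquad\operatorname{Im}\ell_s>0\quad(s\in S_2). \tag{16}$$

*Step 3: late members of the sequence solve the system exactly.* We return to the sequence. For $s\in S_1\cup S_2$,

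$$e_s(\gamma t_s-v_s)=y_s-e_s(1-\pi_s)(1-\gamma r_s).$$

Therefore (14) implies

$$\operatorname{Re}(\tilde u_s\bar y_s)\ \ge\ e_s(1-\pi_s)\operatorname{Re}\big(\tilde u_s\overline{(1-\gamma r_s)}\big). \tag{17}$$

By (16), the last real part is eventually positive. So the left side of (17) is eventually nonnegative, and it can vanish only if $\pi_s=1$.

Put $\eta=1-\gamma p^\top y$. By (9), the sum of the left sides is

$$\langle\tilde u,y\rangle=-\big(\|\zeta\|^2-\|M\zeta\|^2\big)-(1+\gamma)\|\Delta\|^2-\operatorname{Re}(\delta\bar\eta). \tag{18}$$

It remains to find the sign of the last term. Both $\eta$ and $\vartheta$ tend to $1$. Since $p\to(0,\,2\cdot\mathbf 1)$ and $y''=-\mathbf 1-\ell-\Delta$, the quotient $\operatorname{Im}\eta/\gamma$ has the same limit as $2\sum_s\operatorname{Im}\ell_s$. This limit is positive by (16). On the other hand, $\operatorname{Im}\vartheta=O(\gamma^2)$. Thus eventually $\eta\bar\vartheta\in\mathcal Q$. Also $\delta\bar\vartheta\in\mathcal Q$ by (14). Two elements of $\mathcal Q$ have a nonnegative real inner product, so

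$$|\vartheta|^2\operatorname{Re}(\delta\bar\eta)=\operatorname{Re}\big(\delta\bar\vartheta\cdot\overline{\eta\bar\vartheta}\big)\ge0 .$$

The left side of (18) is now a sum of nonnegative terms, and the right side is a sum of nonpositive terms. All of them must vanish. We obtain $E\zeta=0$, $\Delta=0$, $\tilde u=u$, and $\pi_s=1$ on $S_1\cup S_2$. Moreover, every $u_s\bar y_s$ lies in $\mathcal Q$ and has real part zero. By (10) and (F1), $\zeta\in Z(E)$. Thus (13) holds, contrary to the choice of the sequence.

This proves that $\gamma_0$ exists. For a given rational $\gamma_0$, the assertion of the lemma, together with positivity of $e$ and $\kappa$, is a first-order sentence over the reals. Testing $\gamma_0=1/2,1/3,\dots$ therefore finds a valid value. ♢

**Proof of theorem 1:** We take $\mathcal E$ and $E$ from lemma 2, $\gamma_0$ from lemma 3, and $\Phi$ from section 2.3. Clearing the denominators of $\Phi$ does not affect (C1)–(C3), so we may work with the rational matrix.

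Suppose that $\texttt{All}(\Phi,\gamma)$ fails. Lemma 1 gives a critical pair, which we scale to satisfy (13). By (10) and (12), the product (3) at the state $1\in S_1$ is nonzero. Hence (4) holds. For $s\in S_1$ it gives

$$\frac{\mu_s}{\lambda}=\frac{c_s}{1-v_s}=e_s^2\,\frac{1+\zeta_s}{1-\zeta_s}.$$

Since $\zeta_1=i$, we have $\mu_1/\lambda=ie_1^2$, and in particular $\mu_1\ne0$. Consequently

$$\frac{1+\zeta_s}{1-\zeta_s}=i\,\frac{\mu_se_1^2}{\mu_1e_s^2}\in i\,\mathbb Q .$$

Thus $\zeta\in Z(E)\cap\mathbb Q(i)^n$, and $g$ has a rational zero by lemma 2.

Conversely, let $g$ have a rational zero, and take $\zeta\in Z(E)\cap\mathbb Q(i)^n$. Put $\tau=1$, $\ell=L\zeta+h$ and $y=(\mathbf 1-\zeta,\ -\mathbf 1-\ell)$, so that $\Delta=0$. Define $v$ by (11), with $v_s=0$ on $S_3$. By (10) and (F2), each $u_s/y_s$ is $i$ times a positive rational. So (12) gives

$$c_s=i\mu_s(1-v_s)\quad(s\in S_1\cup S_2)$$

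with positive rationals $\mu_s$, and $c_s=0$ on all other states.

Let $j$ be a common denominator of the $\mu_s$. Let $T$ consist of $j\mu_s$ transitions $s\to o$ for each $s\in S_1\cup S_2$, all with reward zero. Since $\gamma v_o=1$, the matrix (5) maps $v$ to $G(-ijc)=-ijv$. Hence $I+\alpha A_T$ has an eigenvalue of modulus $\sqrt{1+\alpha^2j^2}>1$ for every $\alpha>0$. This proves the claim about divergence and shows that $\texttt{Star}(\Phi,\gamma)$ fails.

Since $\texttt{All}(\Phi,\gamma)$ implies $\texttt{Star}(\Phi,\gamma)$, the three statements are equivalent. ♢

The polynomial $g(y)=y^2-2$ illustrates the theorem. For the resulting features, TD(0) converges on every finite data set. However, the real zero $\sqrt2$ gives a point of $Z(E)$. The second half of the proof turns this point into real weights $\mu_s$ with a nonzero imaginary eigenvalue. So the expected TD(0) iteration diverges for every constant step size under a certain sampling distribution, although no finite data set is a counterexample.

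## 3. Application to Reinforcement Learning

We combine theorem 1 with three results from number theory.

- **(N1)** No algorithm decides whether a polynomial with integer coefficients has a rational zero. The number of variables is part of the input (OpenAI, 2026).
- **(N2)** There is an integer polynomial $f$ such that a rational number $a$ is an integer if and only if $f(a,\cdot)$ has a rational zero (Bhargava & Burungale, 2026, theorem A; Sun, 2026, theorem 1.1).
- **(N3)** For every computably enumerable set $U\subset\mathbb N$ there is an integer polynomial $f_U$ such that a natural number $a$ lies in $U$ if and only if $f_U(a,\cdot)$ has an integer zero (Matiyasevich, 1993).

### 3.1. Arbitrary Transitions

**Corollary 1** *Given (N1), no algorithm decides $\texttt{All}(\Phi,\gamma)$ from a nonsingular integer matrix $\Phi$ and a rational $\gamma\in(0,1)$.*

*Given (N2), there are $N$ and $\gamma_0>0$ such that the following holds for every fixed rational $\gamma\in(0,\gamma_0)$, with $\Phi$ ranging over the nonsingular matrices in $\mathbb Z^{N\times N}$.*

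*(a) The set of $\Phi$ for which $\texttt{All}(\Phi,\gamma)$ fails is many-one equivalent to the halting problem.*

*(b) No computable function of $\Phi$ bounds the number of transitions, counted with repetition, in a smallest counterexample.*

*(c) The set of $\Phi$ for which $\texttt{All}(\Phi,\gamma)$ holds is not computably enumerable.*

**Proof:** The first statement follows from theorem 1 with $\gamma=\gamma_0/2$.

Let $U$ be the halting set. With separate tuples of variables $z_k$, put

$$g_a=f_U(a,y)^2+\sum_k f(y_k,z_k)^2 .$$

By (N2) and (N3), $g_a$ has a rational zero exactly when $a\in U$. Its number of variables and its degree are bounded independently of $a$. Theorem 1 thus supplies one pair $N,\gamma_0$ for all $a$, and it reduces $U$ to the failure of $\texttt{All}$.

By lemma 1, the rewards do not affect convergence when $\Phi$ is invertible. Conditions (C1) and (C2) are decidable for a rational matrix. Failure of $\texttt{All}$ can therefore be detected by enumerating the data sets with zero rewards. This proves (a).

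A bound as in (b) would make this search finite. An enumeration as in (c) could be run alongside the search. Either would decide $U$. ♢

Statement (c) limits every theory of sufficient conditions. For any sound system of algorithmically checkable certificates, there is a feature matrix on which TD(0) converges for all data sets but which has no certificate.

Transitions that span $k$ time steps are discounted by $\gamma^k$. For every rational $\gamma\in(0,1)$, statements (a)–(c) therefore apply to synchronous $k$-step TD for all sufficiently large $k$.

### 3.2. The Star Problem

In the star problem of Baird (1995), every state moves to the centre, and the centre moves to itself. The data sets that this deterministic chain can produce are the star data sets. Here the discount factor need not be small.

**Corollary 2** *Given (N2), there is an $N$ such that statements (a)–(c) hold with $\texttt{Star}$ in place of $\texttt{All}$ for every fixed rational $\gamma\in(0,1)$.*

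**Proof:** Take $N$ and $\gamma_0$ from the previous proof, and fix a rational $\gamma'\in(0,\gamma_0)$. Let $\Phi'$ be the matrix that theorem 1 assigns to $g_a$ and $\gamma'$. We obtain $\Phi$ by multiplying the row of the centre by $\gamma'/\gamma$.

Compare the summands of $A_T$ in (2) for $(\Phi,\gamma)$ and for $(\Phi',\gamma')$. They agree for every transition $s\to o$ with $s\ne o$. For $o\to o$ they differ by the positive rational factor

$$\frac{1-\gamma}{1-\gamma'}\Big(\frac{\gamma'}{\gamma}\Big)^2 .$$

Star data sets thus produce the same matrices in both cases, up to positive scalar factors. Condition (C3) holds in both cases by lemma 1. Hence $\texttt{Star}(\Phi,\gamma)$ is equivalent to $\texttt{Star}(\Phi',\gamma')$, which fails exactly when $a\in U$. We clear denominators and conclude as in corollary 1. ♢

### 3.3. Decidable Cases

The counterexample in (Merke & Schoknecht, 2004) has two features and two transitions. With two features a longer search is never needed. This holds for every rule of the form

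$$A_T=\sum_lc_ld_l^\top,\qquad b_T=\sum_l\rho_lc_l,$$

where the vectors $c_l$ and $d_l$ depend only on $(x_l,z_l)$.

**Proposition 2** *If such a rule with two features converges on every data set of at most two transitions, then it converges on every data set.*

**Proof:** We may discard transitions with $c_l=0$. For a single transition with nonzero reward, proposition 1 forces $d_l^\top c_l<0$. For two transitions with independent $c_k,c_l$, condition (C3) for all rewards makes the matrix invertible. Then (C1) gives $\det[c_k|c_l]\det[d_k|d_l]>0$.

For any nonempty data set, $A_T$ therefore has negative trace. If the $c_l$ span the plane, the Cauchy–Binet formula gives $\det A_T>0$. Otherwise $A_T$ has rank one, its range contains $b_T$, and its nonzero eigenvalue is its trace. In both cases (C1)–(C3) hold. ♢

The counterexamples in theorem 1 come from eigenvalues on the imaginary axis. Such boundary cases are unavoidable in an undecidability proof. Having an eigenvalue with positive real part is an open, scale-invariant condition on the nonnegative weights of the transitions. It is satisfied by integer weights whenever it is satisfied by real weights, so Tarski's theorem decides whether it occurs. The same theorem decides convergence under all real sampling distributions.

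## 4. Conclusions

We have shown that the existence of a rational solution to any polynomial equation can be expressed as the existence of a finite data set on which synchronous TD(0) diverges. The features in this translation represent every value function exactly. Together with the recent results on Hilbert's tenth problem over $\mathbb Q$, this shows that the criterion for one data set has no effective counterpart for all data sets, even in a fixed dimension.

For the star problem the result covers every rational discount factor in $(0,1)$. For unrestricted transitions we have proved it only below a threshold $\gamma_0$, and we have not estimated $\gamma_0$ or $N$. It remains open whether the unrestricted problem is also undecidable for discount factors close to one.
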